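# Bayes-optimal error exponents for small-bandwidth Wasserstein spectral clustering of bounded transaction data, and the price of subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein spectral clustering (WSC) groups $n$ merchants by the empirical distributions of their transactions. Suppose that each merchant has $v$ independent transactions from one of $K$ fixed, distinct, unknown distributions on $[0,1]^d$, not all mutually singular, and let $n,v\to\infty$. We prove that, with normalized embedding rows and bandwidth $1/(v\log v)$, the error rate of WSC is with high probability at most $e^{o(v)}$ times the Bayes error of a classifier that knows the distributions. No smoothness assumption or refinement step is needed. Thus WSC attains the Chernoff exponent and the exact recovery threshold. Bandwidths between $c/v$ and $1$, including the default choice, can lose almost all of this exponent. For subsampling, $n_s$ uniformly drawn landmarks add an error of at most $e^{o(v)}/n_s$, which is sharp on the exponential scale in the worst case. In contrast, any diverging number of weighted farthest-first landmarks, with a suitable bandwidth, retains the optimal exponent. The upper bounds follow from a finite-sample oracle inequality that compares spectral clustering with supervised classification in a general metric space, under a covering condition and a no-bottleneck condition.

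**Keywords:** Spectral clustering; Wasserstein distance; Chernoff information; Oracle inequality; Subsampling

## 1. Introduction

Payment platforms sort merchants into groups to tailor their services and to find irregular accounts. A merchant's record is a list of transactions, and a summary by a few features discards information. Zhu, Huang and Zhang [1] therefore represent each merchant by an empirical cumulative distribution function (ECDF). Their method, WSC, applies spectral clustering to the similarities $\exp(-W/\sigma)$, where $W$ is the Wasserstein distance between ECDFs. Behind this proposal lies a quantitative question: how much of the information in the transactions does the method keep?

There is a natural benchmark. A classifier that knows the cluster distributions and sees $v$ transactions errs with probability $e^{-vC+o(v)}$, where $C$ is the smallest pairwise Chernoff information [2]. No clustering method does better, and iterative likelihood methods reach this benchmark in several parametric models [3]. One might expect WSC to fall far short of it. The exponent $C$ depends on likelihood ratios and can be large when the Wasserstein distance is tiny. Moreover, empirical Wasserstein distances converge slowly in several dimensions. The guarantees in [1, 4, 5, 6] for clustering distributions depend on separation in the chosen distance or kernel, and do not reach the benchmark.

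Spectral clustering itself is known to have the optimal exponent for isotropic Gaussian mixtures [7, 8]. Kernel versions have exact recovery guarantees under separation conditions [9]. For nonparametric mixtures, the closest works are those of Schiebinger, Wainwright and Yu [10] and García Trillos, Hoffmann and Hosseini [11]. They show that components with little overlap and no internal bottleneck are embedded near orthogonal directions. Their proofs compare the sample Laplacian with a population operator, which introduces sampling errors that decay only polynomially in $n$. They do not identify the error exponent, which is decided by rare observations in sparsely sampled regions.

Computation raises a second question. To reduce the cost of WSC, [1] proposes a subsampled version with about $\log n$ uniformly chosen merchants, which we call landmarks. Such a sample meets every cluster, but this alone says little about the accuracy that is lost.

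This study answers both questions on the exponential scale, for a fixed mixture of distributions on a cube of any dimension with $0<C<\infty$.

1. **WSC attains the Bayes exponent.** This holds once the embedding rows are normalized and the bandwidth is slightly below $1/v$. Exact recovery then occurs at the information-theoretic threshold $vC=\log n$. Below that threshold, the $K$-th eigenvalue of the Laplacian determines $C$ without any labels (Theorem 2). The error bound extends to Markov transactions with continuous positive transition densities (Theorem 3).
2. **The scale $1/v$ is necessary.** For every $c>0$, there are mixtures on which all bandwidths in $[c/v,1]$ retain an arbitrarily small fraction of the exponent (Theorem 5).
3. **Uniform subsampling has a sharp worst-case price, which can be avoided.** With $e^{rv}$ uniform landmarks, the exponent that landmark-based methods can guarantee is $\min(r,C)$. With weighted farthest-first landmarks it is $C$, however slowly their number diverges (Theorems 4 and 6).

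The main tool is an oracle inequality in a general metric space (Theorem 1). Its mechanism is as follows, up to covering factors. Edges count pairs, so a boundary region containing $Rn$ merchants is crossed by edges of total weight at most $(Rn)^2$. Conversely, any set of $m$ merchants has total degree at least $m^2$. An eigenvector error controlled by the cut can therefore affect only about $Rn$ merchants. It remains to exclude spurious eigenvectors in sparse regions. We do this directly on the sample, by showing that cell counts increase along a path to the center of each cluster.

Section 2 describes the model and the algorithms. Section 3 gives the upper bounds, and Section 4 gives lower bounds through an explicit example. Section 5 concludes. All proofs are in the appendices.

## 2. Model and algorithms

### 2.1 Transactions and their Wasserstein distance

Transactions take values in $\mathcal M=[0,1]^d$, equipped with a norm scaled so that $\mathcal M$ has diameter 1. Let $W$ be the 1-Wasserstein distance on $\mathcal M$. Then $|\int f\,d\mu-\int f\,d\mu'|\le bW(\mu,\mu')$ for every $b$-Lipschitz $f$. For $d=1$, $W$ is the $L^1$ distance between distribution functions.

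Merchants are independent and identically distributed. Merchant $i$ has a hidden label $\gamma_i\in\{1,\dots,K\}$, where $2\le K<n$, with $\mathbb P(\gamma_i=k)=w_k$ and $w=\min_kw_k>0$. Its number of transactions $v_i$ is independent of $\gamma_i$ and satisfies $2\le v\le v_i\le\bar v$. Given $v_i$ and $\gamma_i=k$, the transactions $m_{i,1},\dots,m_{i,v_i}$ are independent with law $F_k$. We identify the ECDF with the measure
$$X_i=v_i^{-1}\sum_{q=1}^{v_i}\delta_{m_{i,q}}.$$

The clustering error rate of estimated labels $\hat\gamma_i$ is
$$P_e=\min_\pi\ n^{-1}\#\{i:\pi(\hat\gamma_i)\ne\gamma_i\},$$
where $\pi$ ranges over permutations of the labels.

### 2.2 Spectral clustering of ECDFs

**Step 1. Form the similarities.** Set $S_{ij}=\exp\{-W(X_i,X_j)/\sigma\}$ for all $i,j$.

**Step 2. Normalize.** Set $d_i=\sum_jS_{ij}$, $D=\operatorname{diag}(d_i)$ and $L=D^{-1/2}SD^{-1/2}$. Let $1=\lambda_1\ge\dots\ge\lambda_n\ge-1$ be the eigenvalues of $L$. Let $V\in\mathbb R^{n\times K}$ contain orthonormal eigenvectors for the first $K$ of them.

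**Step 3. Cluster the rows.** Scale each nonzero row of $V$ to unit length. Find $K$ centers whose $K$-means cost is within a fixed factor $\alpha$ of the minimum, and assign each row to its nearest center.

**Remark 1. (Relation to the original algorithm)** This is the method of [1], without its optional nearest-neighbor sparsification and with two changes. We use the row normalization of Ng, Jordan and Weiss [12]. We also take $\sigma$ much smaller than the default $\max_{i,j}W(X_i,X_j)$.

### 2.3 Subsampled versions

We consider two ways of using $n_s\le n$ landmarks.

**Uniform SubWSC.** Draw the landmarks uniformly without replacement and run WSC on them. Give every other merchant $i$ the label $k$ that maximizes $\sum_{j:\hat\gamma_j=k}S_{ij}$, where $j$ runs over landmarks.

**Farthest-first SubWSC.** This combines the traversal of Gonzalez [13] with weighted representatives, as in [14, 15].

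1. Start from any merchant and repeatedly add a merchant farthest from those already chosen. Stop at $n_s$ landmarks, or when the largest such distance is zero.
2. Attach each merchant to a nearest landmark. Let $\nu_j$ be the number attached to landmark $j$.
3. With indices running over landmarks, set $\tilde d_j=\sum_l\nu_lS_{jl}$ and $\tilde L_{jl}=S_{jl}\{\nu_j\nu_l/(\tilde d_j\tilde d_l)\}^{1/2}$. Apply Step 3 to the leading $K$ eigenvectors of $\tilde L$, giving row $j$ weight $\nu_j$. Each merchant inherits its landmark's label.

**Remark 2. (Computational cost)** Both versions use at most $nn_s$ Wasserstein distances, one eigendecomposition of size at most $n_s$, and $K$-means on at most $n_s$ points. Neither needs the row sums of the full similarity matrix.

## 3. Theoretical analysis

We first state the benchmark and the assumptions of the oracle inequality. We then show that ECDFs satisfy these assumptions automatically, and derive the error rates of WSC and SubWSC.

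### 3.1 Notation and assumptions

Let $p_k$ be the density of a merchant's entire record given label $k$, with respect to a common dominating measure. The **Bayes error** is
$$B=\int\Big(\sum_kw_kp_k-\max_kw_kp_k\Big).$$
The following is a high-probability form of a standard lower bound; compare [3].

**Lemma 1. (Bayes benchmark)** *Every clustering method satisfies $\mathbb P(P_e\le B/2)\le K!\,e^{-nB/8}$, even if it knows the model.*

For the oracle inequality, the records may be arbitrary. We require only that the (record, label) pairs are independent and identically distributed, and that $X_i$ is a fixed function of record $i$ with values in a separable metric space $(\mathcal X,W)$. Let $P_k$ be the law of $X_i$ given $\gamma_i=k$. Write $A^r=\{x:W(x,A)\le r\}$, and fix $\varepsilon,a,\sigma>0$ and $\delta\in(0,1)$.

**Assumption 1 (Covering).** There are $N$ disjoint Borel sets of diameter at most $\varepsilon$, called cells, whose union contains $X_i$ with probability at least $1-\delta/n$.

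**Assumption 2 (No bottleneck).** For each $k$ there is a Borel set $Z_k$ of diameter at most $\varepsilon$ with $P_k(Z_k)\ge1/2$, such that
$$P_k(A^a)\ge2P_k(A)\quad\text{for every Borel }A\text{ with }A^a\cap Z_k=\emptyset.$$

Put $J=\lceil\log_2(KN^2/\delta)\rceil$ and $\rho=2\varepsilon+Ja$.

**Assumption 3 (Similarities).** For a fixed $s\in(0,1]$, the matrix $S$ is symmetric and satisfies, for all $i,j$,
$$s\,\mathbf 1\{W(X_i,X_j)\le\rho\}\le S_{ij}\le\min\{1,\ s^{-1}e^{-W(X_i,X_j)/\sigma}\}.$$

Assumption 2 says that mass grows as one moves toward the core $Z_k$. It plays the role of indivisibility in [10, 11]. The matrix of Step 1 satisfies Assumption 3 with $s=e^{-\rho/\sigma}$. None of the assumptions requires the clusters to be separated.

For a Borel classifier $g:\mathcal X\to\{1,\dots,K\}$, define the margin of merchant $i$ and the **margin risk** by
$$\xi_i=W(X_i,\{g\ne\gamma_i\}),\qquad R_\sigma(g)=\mathbb E\,e^{-\xi_1/(2\sigma)}.$$
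A misclassified merchant has margin zero, so $R_\sigma(g)\ge B$. The margin risk also charges merchants within a distance of order $\sigma$ of the decision boundary.

### 3.2 Analysis of WSC

**Theorem 1. (Oracle inequality)** *Suppose that Assumptions 1 and 2 hold. Fix any classifier $g$, and put*
$$R=R_\sigma(g),\qquad\Gamma=\Big(\frac{2N}{sw\delta}\Big)^{c_0},$$
*where $c_0$ depends only on $\alpha$. With probability at least $1-4\delta-Ke^{-wn/16}$, Steps 2 and 3, applied to any $S$ satisfying Assumption 3, give*
$$P_e\le\Gamma R,\qquad 1-\lambda_K\le\Gamma R^2,\qquad 1-\lambda_{K+1}\ge\Gamma^{-1}.$$
*If $nB\ge\Gamma$, then also $1-\lambda_K\ge B^2/\Gamma$.*

The proof is in Appendix B.1. The classifier $g$ may depend on the true model, and $S$ may depend on the data in any way. The sample need not fill the cells: the theorem allows $n<N$.

We now return to the model of Section 2.1 and set $\kappa=1/(2d+2)$.

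**Lemma 2. (ECDFs have no bottleneck)** *There is a constant $c_d$ such that, for arbitrary $F_1,\dots,F_K$ and every $\varepsilon\ge c_dv^{-\kappa}$, Assumptions 1 and 2 hold with*
$$a=2/\sqrt v,\qquad\log N\le c_d\,\varepsilon^{-d}\log(2+1/\varepsilon).$$
*The cells cover all probability measures on $\mathcal M$.*

Take $\varepsilon=c_dv^{-\kappa}$ and $\delta=\exp(-v^{1/4})$, and suppose that $w\ge\delta$. Since $d\kappa=1/2-\kappa\ge1/4$ and $K\le1/w$, the matrix of Step 1 gives
$$\rho\le c\,v^{-\kappa}\log v,\qquad\log\Gamma\le c\,v^{-\kappa}(\sqrt v+\sigma^{-1})\log v,\tag{1}$$
where $c$ depends only on $d$ and $\alpha$. This yields a bound that is uniform over smooth models.

**Proposition 1. (Finite-sample comparison with the Bayes error)** *Suppose that the $F_k$ are mutually absolutely continuous and that every $\log(dF_k/dF_l)$ has a $b$-Lipschitz version. If $w\ge\exp(-v^{1/4})$ and $\sigma\le1/(2b\bar v)$, then WSC satisfies*
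$$P_e\le B\exp\{c\,v^{-\kappa}(\sqrt v+\sigma^{-1})\log v\}$$
*with probability at least $1-4\exp(-v^{1/4})-Ke^{-wn/16}$. The constant $c$ depends only on $d$ and $\alpha$.*

For a fixed model, no smoothness is needed. In all asymptotic statements, $d$, $K$, $w_k$ and $F_k$ are fixed, $\bar v=O(v)$, and $n,v\to\infty$ at arbitrary relative rates unless stated otherwise. "With high probability" means with probability tending to 1. The $o(v)$ terms are deterministic and may depend on the model. Define
$$C=\min_{k\ne l}\Big\{-\log\inf_{0<t<1}\int(dF_k)^{1-t}(dF_l)^t\Big\}.$$
Then $0<C<\infty$ exactly when the $F_k$ are distinct and some pair is not mutually singular.

**Theorem 2. (Clustering error rate of WSC)** *Suppose that $0<C<\infty$ and*
$$v^{-1-\kappa}\log v\ll\sigma\ll v^{-1},\tag{2}$$
*for example $\sigma=1/(v\log v)$. With high probability,*
$$P_e\le e^{o(v)}B,\qquad1-\lambda_K\le e^{o(v)}B^2,\qquad1-\lambda_{K+1}\ge e^{-o(v)}.$$
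*If every $v_i$ equals $v$, the following also hold with high probability.*

*(a) If $\liminf vC/\log n>1$, then $P_e=0$.*

*(b) If $\limsup vC/\log n<1$, then*
$$P_e=e^{-vC+o(v)},\qquad1-\lambda_K=e^{-2vC+o(v)}.$$
*In this case any other method also has $P_e\ge e^{-vC-o(v)}$ with high probability.*

The proof is in Appendix B.3. For $C=\infty$, it gives $P_e\le e^{-C'v}$ with high probability for every finite $C'$. We draw three conclusions.

First, one bandwidth works for every such model and every dimension. The dimension affects the remainder but not the exponent.

Second, the spectrum estimates the difficulty of the problem. In case (b), $-\log(1-\lambda_K)/(2v)\to C$ in probability. For $\sigma=1/(v\log v)$, (1) also shows that the number of eigenvalues with $1-\lambda_j\le e^{-v/\log v}$ equals $K$ with high probability.

Third, the constant in the assumption $v=\Omega(\log n)$ of [1] matters. Theorem 2 of [1] states an error bound of order $(\log n)/n$ under that assumption. If $v\sim c\log n$ with $cC<1$, however, the best possible error is $n^{-cC+o(1)}$. That bound therefore needs a further condition.

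The oracle inequality also handles information in the order of the transactions.

**Theorem 3. (Dependent transactions)** *Suppose instead that, given $\gamma_i=k$, the record $m_{i,0},\dots,m_{i,v}$ is a stationary Markov chain on $\mathcal M$ with a fixed, continuous, strictly positive transition density. Apply WSC with $\sigma=1/(v\log v)$ to the pair ECDFs*
$$X_i=v^{-1}\sum_{q=1}^v\delta_{(m_{i,q-1},m_{i,q})}$$
*on $[0,1]^{2d}$. Then $P_e\le e^{o(v)}B$ with high probability, where $B$ is the Bayes error given the whole trajectory.*

The proof is in Appendix B.4.

### 3.3 Analysis of SubWSC

**Theorem 4. (Clustering error rate of SubWSC)** *In the model of Section 2.1, suppose that $0<C<\infty$ and $n_s\to\infty$.*

*(a) Farthest-first SubWSC with $\sigma^{-1}=v\min(\log v,\log\log n_s)$ satisfies $P_e\le e^{o(v)}B$ with high probability.*

*(b) Uniform SubWSC with $\sigma$ as in (2) satisfies $P_e\le e^{o(v)}(B+1/n_s)$ with high probability.*

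The proof is in Appendix C. By (a), the budget of $\log n$ landmarks proposed in [1] suffices for both the optimal exponent and the exact recovery threshold. The next section shows that the way they are selected is essential.

## 4. Limits of wide bandwidths and uniform subsampling

Both lower bounds use two kinds of merchants that differ only in one occasional transaction amount.

**Example 1.** Let $d=1$, $K=2$, $w_1=w_2=1/2$ and $v_i=v$. For $t\in(0,1)$ and $h\in(0,1]$, put
$$F_k=\frac{1-t}2(\delta_0+\delta_h)+t\,\delta_{kh/3},\qquad k=1,2.$$
One transaction at the middle atom reveals the label, and the other transactions reveal nothing. Hence $B=(1-t)^v/2$ and $C=-\log(1-t)$.

**Theorem 5. (Required bandwidth)** *For every $\eta\in(0,1)$ and $c>0$, there are $t,h$ in Example 1 with the following property. If $\liminf v^{-1}\log n>\eta C$, then with high probability WSC has*
$$P_e\ge e^{-\eta Cv}\quad\text{simultaneously for all }\sigma\in[c/v,1].$$

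With high probability, this range contains the default bandwidth. Thus the upper limit in (2) cannot be relaxed to any fixed multiple of $1/v$.

Call a labeling *landmark-based* if two non-landmark merchants receive the same label whenever they have the same distances to all landmarks. It may otherwise use all the data and the true model. This class includes uniform SubWSC and the subsampled algorithm of [1] with normalized rows, when ties are broken by a fixed rule.

**Theorem 6. (Required size of a uniform subsample)** *Fix $\eta\in(0,1)$, and consider Example 1 with $h=1$ and $t$ sufficiently small in terms of $\eta$. Draw $n_s$ landmarks uniformly. Suppose that*
$$v^{-1}\log n_s\to r\in[0,C],\qquad\liminf v^{-1}\log n>r+\eta C.$$
*With high probability, every landmark-based labeling has $P_e\ge e^{-(r+\eta C)v}$.*

Both proofs are in Appendix D. Theorem 6 shows that the exponent $\min(r,C)$ in Theorem 4(b) cannot be improved by any fixed fraction of $C$ over all models. In particular, when $v\asymp\log n$, a uniform subsample of size $\log n$ can retain at most a fraction $\eta$ of the optimal exponent in this example.

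For exact recovery, take $\eta<1/3$ and $v^{-1}\log n\to(1-\eta)C$. Even $n^{1-3\eta}$ uniform landmarks then leave errors, whereas any diverging number of farthest-first landmarks recovers every label with high probability.

## 5. Concluding remarks

For fixed mixtures of bounded transaction distributions, row-normalized WSC with a small bandwidth loses nothing in the error exponent. Wide bandwidths and small uniform subsamples can lose almost all of it. Weighted farthest-first subsampling preserves it with a nearly linear number of distance evaluations.

Several questions remain. We do not claim that the remainder in (1) or the lower limit in (2) is sharp, and we do not prove $P_e=O(B)$. The constants have not been optimized, so the results give no numerical guarantee for short records. Unbounded transaction amounts and nearest-neighbor graphs require separate arguments.

## Appendix A: Auxiliary results

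We use the following standard facts.

- A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- The Efron–Stein inequality [16, Theorem 3.1] gives $\operatorname{Var}\phi\le\sum_q\mathbb E(\phi-\phi^{(q)})_+^2$ for a bounded function of independent variables. Here $\phi^{(q)}$ is obtained by resampling variable $q$.
- Chernoff's theorem [2] states that, as $u\to\infty$,
$$u^{-1}\log\int\min(dF^{\otimes u},dG^{\otimes u})\to\log\inf_{0<t<1}\int(dF)^{1-t}(dG)^t.$$

### A.1 Proof of Lemma 1

Given the records, the labels are independent. Any guess for $\gamma_i$ is then wrong with probability at least $b_i$, defined as one minus its largest posterior probability. The $b_i$ are independent with mean $B$.

For a fixed permutation, the number $H$ of errors therefore satisfies
$$\mathbb E\,2^{-H}\le\mathbb E\prod_i(1-b_i/2)\le e^{-nB/2}.$$
Markov's inequality gives $\mathbb P(H\le nB/2)\le(2/e)^{nB/2}\le e^{-nB/8}$. A union bound over permutations finishes the proof. ∎

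### A.2 Proof of Lemma 2

**Step 1. Cells and cores.** Divide $\mathcal M$ into $M=\lceil1/\eta\rceil^d$ congruent cubes $Q$. Matching mass within cubes first gives
$$W(\mu,\mu')\le\eta+\sum_Q|\mu(Q)-\mu'(Q)|.\tag{A.1}$$
For $\varepsilon<1$, take $\eta=\varepsilon/2$ and group measures by the integer parts of the numbers $2M\mu(Q)/\varepsilon$. This gives at most $(1+2M/\varepsilon)^M$ cells of diameter at most $\varepsilon$. For $\varepsilon\ge1$, one cell suffices. The stated covering bound thus holds for every $\varepsilon>0$.

Condition on $\gamma_i=k$ and $v_i=u\ge v$. By (A.1) with $\eta=v^{-\kappa}$ and the Cauchy–Schwarz inequality,
$$\mathbb EW(X_i,F_k)\le\eta+\sqrt{M/v}\le(1+2^{d/2})v^{-\kappa}.$$
For large enough $c_d$, the closed ball $Z_k$ of radius $\varepsilon/2$ about $F_k$ therefore has conditional probability at least $1/2$.

**Step 2. Doubling.** We pass from a variance inequality to growth of measure, following the idea of Gromov and Milman [17]. Keep the same conditioning. Let $A^a\cap Z_k=\emptyset$, and put $\phi=(1-W(X_i,A)/a)_+$. Since $\phi=1$ on $A$ and $\phi=0$ on $Z_k$,
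$$\operatorname{Var}\phi\ge\mathbb P(\phi=1)\mathbb P(\phi=0)\ge\tfrac12\mathbb P(X_i\in A).\tag{A.2}$$
Resampling one transaction moves $X_i$ by at most $1/u$. Also, $(\phi-\phi^{(q)})_+$ vanishes unless $X_i\in A^a$. Hence
$$\operatorname{Var}\phi\le\frac{\mathbb P(X_i\in A^a)}{ua^2}\le\tfrac14\mathbb P(X_i\in A^a).$$
Combine the two bounds and average over $u$. ∎

## Appendix B: Proofs for WSC

### B.1 Proof of Theorem 1

Here $x\lesssim y$ means $x\le\{2N/(sw\delta)\}^cy$ for some $c$ depending only on $\alpha$. Recall that $K\le1/w$. Let $n(A)$ count the merchants in a set $A$, and let $n_k(A)$ count those with label $k$. For $f\in\mathbb R^n$, write $\bar f_U$ for its average over an index set $U$, and put
$$\mathcal E(f)=\tfrac12\sum_{i,j}S_{ij}(f_i-f_j)^2.$$
The numbers $1-\lambda_j$ are the successive min–max values of $\mathcal E(f)/\sum_id_if_i^2$.

**Step 1. Good events.** Consider the following events.

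- (E1) Every $X_i$ belongs to a cell.
- (E2) Every set $I_k=\{i:\gamma_i=k,\ X_i\in Z_k\}$ has at least $wn/4$ members.
- (E3) For every $k$ and cell $A$ with $n_k(A)\ge1$ and $A^{Ja}\cap Z_k=\emptyset$, we have $n_k(A^{Ja})>Nn_k(A)$.
- (E4) $\sum_ie^{-\xi_i/(2\sigma)}\le nR/\delta$.

Events (E1) and (E4) each fail with probability at most $\delta$. Event (E2) fails with probability at most $Ke^{-wn/16}$.

For (E3), $J$ applications of Assumption 2 give $P_k(A^{Ja})\ge2^JP_k(A)$. Given $n_k(A^{Ja})=u\ge1$, the count $n_k(A)$ has mean at most $2^{-J}u$. It is therefore at least $u/N$ with probability at most $N2^{-J}$. Summing over $k$ and $A$ bounds the failure probability by $KN^22^{-J}\le\delta$. From now on we work on (E1)–(E4).

**Step 2. Paths to the cores.** We use a path argument of the kind familiar for reversible Markov chains [18]. If $U,U'$ are nonempty index sets with $S_{ij}\ge s$ on $U\times U'$, Jensen's inequality gives
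$$|U||U'|(\bar f_U-\bar f_{U'})^2\le|U'|\sum_{i\in U}(f_i-\bar f_{U'})^2\le2\mathcal E(f)/s.\tag{B.1}$$

Suppose that $U_{k,A}=\{i:\gamma_i=k,\ X_i\in A\}$ is nonempty, where $A$ is a cell. If $A^{Ja}$ meets $Z_k$, all distances between $A$ and $Z_k$ are at most $\rho$. Otherwise, (E1) and (E3) provide a cell $A'$ that meets $A^{Ja}$ and has $n_k(A')>n_k(A)$. All distances between $A$ and $A'$ are then at most $\rho$.

Repeat this step. The counts increase strictly, so we reach $I_k$ in at most $N$ steps. By (E2), every index set on the path has at least $wn_k(A)/4$ members. Summing the square roots of (B.1) along the path gives
$$|\bar f_{U_{k,A}}-\bar f_{I_k}|\lesssim\sqrt{\mathcal E(f)}\,/\,n_k(A).\tag{B.2}$$

**Step 3. The spectral gap.** For each occupied cell $A$, choose $k$ with $n_k(A)\ge n(A)/K$. Apply (B.1) with $U=\{i:X_i\in A\}$ and $U'=U_{k,A}$, and then use (B.2). This gives
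$$n(A)\sum_{i:X_i\in A}f_i^2\lesssim\mathcal E(f)+n^2\max_k\bar f_{I_k}^{\,2}.\tag{B.3}$$

Let $h_i$ be the number of merchants in the cell of $X_i$. At most $Nh_i$ indices $j$ have $h_j\le h_i$. Split the sum $\sum_{i,j}S_{ij}f_i^2$ according to whether $h_j\le h_i$. When $h_j>h_i$, use $f_i^2\le2f_j^2+2(f_i-f_j)^2$. Since $S_{ij}\le1$, we obtain
$$\sum_id_if_i^2\le3N\sum_ih_if_i^2+4\mathcal E(f)\lesssim\mathcal E(f)+n^2\max_k\bar f_{I_k}^{\,2},\tag{B.4}$$
where the last step sums (B.3) over cells.

The conditions $\bar f_{I_k}=0$ define a subspace of codimension at most $K$. The min–max principle gives $1-\lambda_{K+1}\gtrsim1$. This uses only (E1)–(E3), which do not depend on $\sigma$ or $g$.

**Step 4. The lower bound on $1-\lambda_K$.** Suppose that $nB\ge\Gamma$. Assigning each cell its most probable label has error at least $B$. The complement of the cells contributes at most $\delta/n\le B/2$ to this error. Hence there are a nonrandom cell $A$ and labels $k\ne l$ with
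$$\min\{w_kP_k(A),\,w_lP_l(A)\}\ge B/(2KN).$$
Both $n_k(A)$ and $n_l(A)$ are at least $nB/(4KN)$, except with probability at most $2e^{-nB/(16KN)}$. This is at most $\delta$ when $c_0$ is large enough.

Apply (B.1) to $U_{k,A}$ and $U_{l,A}$, and apply (B.2) to each of them. We get $|\bar f_{I_k}-\bar f_{I_l}|\lesssim\sqrt{\mathcal E(f)}/(nB)$. If $\bar f_{I_j}=0$ for all $j\ne l$, then (B.4) gives $\sum_id_if_i^2\lesssim\mathcal E(f)/B^2$. This subspace has codimension at most $K-1$, so $1-\lambda_K\gtrsim B^2$.

**Step 5. The cut of the classifier.** The remaining claims are trivial if $R\ge w\delta/8$, so assume otherwise. Put $g_i=g(X_i)$ and $G_k=\{i:g_i=k\}$. By (E4), $g$ makes at most $nR/\delta$ errors. By (E2), $|G_k|\ge wn/8$.

If $g_i\ne g_j$, then $W(X_i,X_j)\ge\xi_i$. Indeed, either $\xi_i=0$, or $g_i=\gamma_i$ and $X_j\in\{g\ne\gamma_i\}$. The same holds for $\xi_j$. Therefore
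$$\sum_{i,j:g_i\ne g_j}S_{ij}\le s^{-1}\Big(\sum_ie^{-\xi_i/(2\sigma)}\Big)^2\lesssim n^2R^2.\tag{B.5}$$
Moreover $d_i\ge sh_i$, so
$$\sum_id_i^{-1}\le N/s.\tag{B.6}$$
By Cauchy–Schwarz, $\operatorname{vol}_k=\sum_{i\in G_k}d_i$ satisfies $s|G_k|^2/N\le\operatorname{vol}_k\le n^2$.

Let $Y\in\mathbb R^{n\times K}$ have entries $Y_{ik}=(d_i/\operatorname{vol}_k)^{1/2}\mathbf 1\{i\in G_k\}$. Its columns are orthonormal, and (B.5) gives
$$1-\lambda_K\le\tau:=\operatorname{tr}\{Y^\top(I-L)Y\}=\sum_k\mathcal E(\mathbf 1_{G_k})/\operatorname{vol}_k\lesssim R^2.$$

We next compare subspaces as in [19]. If $t_k\in[0,1]$ are the singular values of $V^\top Y$, there is an orthogonal matrix $O$ with
$$\|VO-Y\|_F^2=2\sum_k(1-t_k)\le2\|(I-VV^\top)Y\|_F^2\le\frac{2\tau}{1-\lambda_{K+1}}.\tag{B.7}$$
By Step 3, $\|VO-Y\|_F\lesssim R$.

**Step 6. Counting errors.** Let $y_i$ be the normalized $i$-th row of $VO$, and let $e_k$ be the standard basis vectors. The rotation does not affect $K$-means. We have $\|y_i-e_{g_i}\|\le2\|(VO-Y)_i\|/\|Y_i\|$, also when $y_i=0$, and $\|Y_i\|\ge\sqrt{d_i}/n$. By Cauchy–Schwarz and (B.6),
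$$H:=\sum_i\|y_i-e_{g_i}\|^2\le2\sum_i\|y_i-e_{g_i}\|\le4n\sqrt{N/s}\,\|VO-Y\|_F\lesssim nR.$$

The last part is the usual $K$-means argument [20]. Let $c_i$ be the center assigned to $y_i$. The cost of the chosen centers is at most $\alpha H$, so $\sum_i\|c_i-e_{g_i}\|^2\le2(1+\alpha)H$. The set $T=\{i:\|c_i-e_{g_i}\|\ge2^{-1/2}\}$ therefore has size $|T|\lesssim nR$.

If $|T|\ge wn/8$, then $P_e\le1\lesssim R$. Otherwise every $G_k$ has a member outside $T$. Each of the $K$ disjoint open balls of radius $2^{-1/2}$ about the $e_k$ then contains exactly one center. Up to a permutation, $\hat\gamma_i=g_i$ outside $T$. Hence $P_e\le|T|/n+R/\delta\lesssim R$. ∎

### B.2 Proof of Proposition 1

We first record a general margin bound. Let $f_{kl}=-f_{lk}$ be $b$-Lipschitz functions. Define $g(x)=k$ if $\int f_{kl}\,dx>0$ for every $l\ne k$. At most one such $k$ exists, and we put $g(x)=1$ if there is none.

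If $g(x')\ne k$, then $\int f_{kl}\,dx'\le0$ for some $l$. Hence $\xi_i\ge b^{-1}\min_{l\ne\gamma_i}(\int f_{\gamma_il}\,dX_i)_+$. For $\sigma\le1/(2b\bar v)$, this implies
$$R_\sigma(g)\le\mathbb E\max_{l\ne\gamma_1}\min\Big\{1,\ \exp\Big(-v_1\int f_{\gamma_1l}\,dX_1\Big)\Big\}.\tag{B.8}$$

Take $f_{kl}=\log(dF_k/dF_l)$. The exponential in (B.8) is then the likelihood ratio $p_l/p_{\gamma_1}$. Thus
$$R_\sigma(g)\le w^{-1}\int\sum_k\max_{l\ne k}\min(w_kp_k,w_lp_l)\le2B/w.\tag{B.9}$$
For the last inequality, note that the largest $w_kp_k$ contributes the second largest, while every other term contributes itself. Theorem 1 and (1) finish the proof. ∎

### B.3 Proof of Theorem 2

**Step 1. Lipschitz tests approach the Chernoff exponent.** Fix $0<C'<C$ and $k<l$. Choose $t\in(0,1)$ with $\int(dF_k)^{1-t}(dF_l)^t<e^{-C'}$. The log-likelihood ratio $f$ of $F_k$ to $F_l$, with values in $[-\infty,\infty]$, satisfies
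$$\int e^{-tf}dF_k<e^{-C'},\qquad\int e^{(1-t)f}dF_l<e^{-C'}.\tag{B.10}$$
By dominated convergence, (B.10) persists when $f$ is truncated to a large interval $[-T,T]$. Lipschitz functions with values in $[-T,T]$ approximate this truncation in $L^1(F_k+F_l)$. So some Lipschitz function $f_{kl}$ satisfies (B.10). Put $f_{lk}=-f_{kl}$.

Since $\bar v\sigma\to0$, (B.8) applies for large $v$. Use $\min(1,e^{-x})\le e^{-\beta x}$, with $\beta=t$ or $1-t$ as appropriate, and independence of the transactions. This gives
$$R_\sigma(g)\le K\,\mathbb Ee^{-v_1C'}\le Ke^{(C-C')\bar v}\,\mathbb Ee^{-v_1C}.\tag{B.11}$$

**Step 2. Comparison with $B$.** For a pair attaining $C$, Chernoff's theorem gives
$$B\ge w\int\min(p_k,p_l)=e^{o(v)}\mathbb Ee^{-v_1C}.$$
Let $C'$ increase to $C$ sufficiently slowly in (B.11). We obtain classifiers with
$$B\le R_\sigma(g)\le e^{o(v)}B,\qquad\text{and also}\qquad B=e^{o(v)}\mathbb Ee^{-v_1C}.\tag{B.12}$$
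The only condition on the bandwidth used so far is $v\sigma\to0$.

**Step 3. Conclusion.** By (1) and (2), $\Gamma=e^{o(v)}$. Theorem 1 and (B.12) give the three general bounds. If $v_i=v$, then $B=e^{-vC+o(v)}$.

In case (a), the bound on $P_e$ is eventually less than $1/n$, so $P_e=0$. In case (b), $nB\ge e^{c'v}$ eventually for some $c'>0$. Lemma 1 and the last assertion of Theorem 1 supply the matching lower bounds. ∎

### B.4 Proof of Theorem 3

Let $q_k$ and $\pi_k$ be the transition and stationary densities. Both are bounded above and bounded away from zero. Doeblin's condition therefore gives
$$q_k^{(j)}(x,y)=\pi_k(y)\{1+O(e^{-cj})\}\tag{B.13}$$
uniformly in $x,y$, for the $j$-step density and some $c>0$. In particular, the empirical frequency of a set of pairs has variance at most $O(1/v)$ times its mean. Step 1 of Appendix A.2 thus provides cells and cores, with $2d$ in place of $d$ and with constants depending on the chains.

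**Step 1. Doubling.** Condition on the label. Choose an integer $\ell=O(\log v)$ such that the relative error in (B.13) at lag $\ell$ is at most $v^{-2}$. Let $\mathcal G_1$ and $\mathcal G_2$ be generated by the transactions at even and odd multiples of $\ell$, respectively. For large $v$, (B.13) shows that the joint law of these two collections dominates half the product of their marginal laws.

Take $\phi$ as in (A.2) and put $\phi_r=\mathbb E(\phi\mid\mathcal G_r)$. The domination gives $\operatorname{Var}\phi_1\le2\mathbb E(\phi_1-\phi_2)^2$. Hence
$$\operatorname{Var}\phi\le5\,\mathbb E\operatorname{Var}(\phi\mid\mathcal G_1)+4\,\mathbb E\operatorname{Var}(\phi\mid\mathcal G_2).$$

Given $\mathcal G_r$, the remaining transactions form at most $v/\ell$ independent stretches, for large $v$. Resampling one stretch moves $X_i$ by at most $2\ell/v$. The conditional Efron–Stein inequality gives $\operatorname{Var}\phi\le36\ell P_k(A^a)/(va^2)$. By (A.2), Assumption 2 holds with $a=12\sqrt{\ell/v}$. This adds a factor $O(\sqrt{\log v})$ to (1), so again $\Gamma=e^{o(v)}$.

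**Step 2. Margin risk.** Fix $\eta>0$ and choose Lipschitz functions $f_k$ with $\|f_k-\log q_k\|_\infty\le\eta$. For $f_{kl}=f_k-f_l$, the statistic $v\int f_{kl}\,dX_i$ is within $2\eta v+O(1)$ of $\log(p_k/p_l)$. The arguments for (B.8) and (B.9) give $R_\sigma(g)\le e^{2\eta v+O(1)}B$ for large $v$. Let $\eta\to0$ slowly and apply Theorem 1. ∎

## Appendix C: Proof of Theorem 4

Use the cells and parameters leading to (1), and the classifier in (B.12). Write $R=R_\sigma(g)$.

**Part (a).** By the covering bound in Appendix A.2, the probability measures on $\mathcal M$ can be covered by $n_s$ sets of diameter at most
$$\varepsilon_s=O\{(\log n_s)^{-1/(d+1)}\}.$$
Every merchant is within $\varepsilon_s$ of a landmark. Otherwise the traversal would produce $n_s+1$ points at pairwise distances greater than $\varepsilon_s$.

Let $j(i)$ be the landmark of merchant $i$, and put $S'_{il}=S_{j(i)j(l)}$. The underlying distances change by at most $2\varepsilon_s$. Hence $S'$ satisfies Assumption 3 with
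$$s=\exp\{-(\rho+2\varepsilon_s)/\sigma\}=e^{-o(v)}.$$
Also $v\sigma\to0$. By Theorem 1 and (B.12), clustering with $S'$ gives $P_e\le e^{o(v)}B$ and $\lambda_K>0$ with high probability.

The normalized matrix of $S'$ equals $\Phi\tilde L\Phi^\top$, where $\Phi_{ij}=\nu_j^{-1/2}\mathbf 1\{j(i)=j\}$ has orthonormal columns. Since $\lambda_K>0$, its leading $K$ eigenvectors are $\Phi$ times those of $\tilde L$. After normalization, the row of merchant $i$ equals the row of landmark $j(i)$. Clustering with $S'$ is therefore exactly farthest-first SubWSC.

**Part (b).** We may take the first $n_s$ merchants as landmarks. Apply Theorem 1 to them, including event (E4). After a permutation, at most $n_s(\Gamma+1/\delta)R$ landmarks have $\hat\gamma_j\ne g(X_j)$.

Consider another merchant $i$ with $g(X_i)=\gamma_i$. As in Step 5 of Appendix B.1, a landmark with $g(X_j)\ne g(X_i)$ has $S_{ij}\le e^{-\xi_j/(2\sigma)}$. The total vote for wrong labels is therefore at most
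$$H=n_s(\Gamma+2/\delta)R.$$
Each landmark in the cell of $X_i$ casts a vote of at least $s$. So merchant $i$ is labeled correctly if its cell contains more than $2H/s$ landmarks.

Among any $n_s+1$ points, at most $N(2H/s+1)$ share their cell with at most $2H/s$ others. By exchangeability, the probability that $g(X_i)\ne\gamma_i$ or that this cell has too few landmarks is at most
$$R+\frac{N(2H/s+1)}{n_s+1}\le e^{o(v)}(B+1/n_s).$$
Apply Markov's inequality to the number of such merchants, at the cost of a factor $1/\delta=e^{o(v)}$. Adding the errors among the landmarks finishes the proof. ∎

## Appendix D: Proofs of the lower bounds

Put $p=(1-t)/2$. In either cluster of Example 1, the three atoms have masses $(p,t,p)$. Let $0\le y<p$. By Stirling's formula, a sequence of attainable frequency vectors converging to $(p-y,t,p+y)$ has probabilities $\exp\{-v\psi(y)+o(v)\}$, where
$$\psi(y)=(p-y)\log(1-y/p)+(p+y)\log(1+y/p).$$
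This function is increasing, and for small $t$ and $y$,
$$\psi(y)=2y^2\{1+O(t+y^2)\},\qquad C=t+O(t^2).\tag{D.1}$$

### D.1 Proof of Theorem 5

**Step 1. Setup.** Choose $t$ small enough that $2t<p$ and $\psi(2t)<\eta C$. Put $\Delta=t/3$, $u=\Delta/100$ and $h=\min(1,cu^2/10)$. Divide all amounts by $h$. The similarities become $e^{-\theta W}$, with
$$h\le\theta=h/\sigma\le u^2v/10,\qquad W(F_1,F_2)=\Delta.$$

Let $x^*$ have masses $(p-2t,t,p+2t)$ at $(0,1/3,1)$. Direct calculation gives
$$W(x^*,F_1)=2t=W(x^*,F_2)+\Delta.\tag{D.2}$$
Fix attainable ECDFs $x_v\to x^*$ on these three atoms. Call a merchant of cluster 1 *special* if its ECDF is $x_v$. Call a merchant *regular* if $W(X_i,F_{\gamma_i})\le u$.

With high probability, the following three statements hold.

- At least $ne^{-\eta Cv}$ merchants are special.
- The irregular fraction is at most $e^{-u^2v}\le e^{-10\theta}$.
- For each $k$, a fraction $1/2+o(1)$ of merchants have label $k$ and lie within $v^{-1/4}$ of $F_k$.

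The first follows from $\psi(2t)<\eta C$ and the binomial bound. The other two follow from Markov's inequality, the law of large numbers, and Hoeffding's bound $\mathbb P\{W(X_i,F_{\gamma_i})>z\}\le6e^{-2vz^2}$.

Fix any $\delta\in(0,1)$. Apply Lemma 2 with the constant $\varepsilon=u/(3c_0)$, so that $N$ is constant and $\rho\le3\varepsilon$ eventually. Step 3 of Appendix B.1 gives a constant $c_\delta>0$ such that, with probability at least $1-2\delta-o(1)$,
$$1-\lambda_3\ge c_\delta e^{-u\theta}\quad\text{for all }\theta.\tag{D.3}$$

Take any sequence of data sets in these events and any admissible sequence of $\theta$. Pass to a subsequence on which $\theta$ has a limit in $[h,\infty]$. We show that, after rotation, all but $o(n)$ normalized rows converge to two distinct points, one for each cluster, and that the special rows converge to the point of cluster 2.

**Step 2. A finite limit $\theta_0$.** Put $\omega=e^{-\theta_0\Delta}<1$. All entries of $L$ are $O(1/n)$. So $L$ is within $o(1)$ in Frobenius norm of the matrix with entries $2/\{n(1+\omega)\}$ within clusters and $2\omega/\{n(1+\omega)\}$ between them.

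Consequently $\lambda_2\to(1-\omega)/(1+\omega)\in(0,1)$, and the remaining eigenvalues below it tend to 0. After choosing signs, the rows of $\sqrt nV$ converge in mean square to $(1,-1)$ on cluster 1 and to $(1,1)$ on cluster 2.

For a special merchant, the eigenvector equation and (D.2) show that the limiting direction of its row is
$$\Big(1+\omega,\ \frac{1+\omega}{1-\omega}(1-\omega)\Big)\propto(1,1).$$

**Step 3. The limit $\theta\to\infty$.** Define $Y$ and $\tau$ as in Appendix B.1, now using the true clusters. Implied constants may depend on $t$ and $\delta$.

Regular merchants have $d_j=\Omega(ne^{-2u\theta})$, so $\operatorname{vol}_k=\Omega(n^2e^{-2u\theta})$. The cut between the clusters is $O(n^2e^{-(\Delta-2u)\theta})$. Hence $\tau=O(e^{-(\Delta-4u)\theta})$ and $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)\to I$. By (B.7) and (D.3), there is an orthogonal matrix $Q$ with
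$$\|VQ-Y\|_F^2=O(e^{-(\Delta-5u)\theta}).\tag{D.4}$$
The row inequality in Step 6 of Appendix B.1 now gives
$$\sum_{j\text{ regular}}\|y_j-e_{\gamma_j}\|^2=O(ne^{-(\Delta-7u)\theta})=o(n).$$

Let $i$ be special, and put $\beta_j=S_{ij}/d_i$, so that $\sum_j\beta_j=1$. For regular $j$ and large $v$, the distance $W(X_i,X_j)$ is within $2u$ of $W(x^*,F_{\gamma_j})$. Thus $\beta_j=O(n^{-1}e^{4u\theta})$, with an extra factor $e^{-\Delta\theta}$ when $\gamma_j=1$. For all $j$, we have $\beta_j\le e^\theta/n$ and $d_j\ge ne^{-\theta}$. Therefore
$$\sum_{j:\gamma_j=1}\beta_j=O(e^{-(\Delta-4u)\theta}),\qquad\sum_j\beta_j^2/d_j=O(n^{-2}e^{10u\theta}).$$

By the eigenvector equation, Cauchy–Schwarz and (D.4),
$$\frac{V_i\Lambda Q}{\sqrt{d_i}}=\sum_j\beta_j\frac{(VQ)_j}{\sqrt{d_j}}=\sum_{k=1}^2\frac{\sum_{j:\gamma_j=k}\beta_j}{\sqrt{\operatorname{vol}_k}}\,e_k+O\big(n^{-1}e^{-(\Delta-15u)\theta/2}\big).$$
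The coefficient of $e_2$ is at least $(1-o(1))/n$, and the other terms are $o(1/n)$. Since $\Lambda\to I$, we get $y_i\to e_2$.

**Step 4. Conclusion.** In both cases the $K$-means cost is $o(n)$, so the two centers converge to the two limit points. All but $o(n)$ merchants are labeled correctly, and every special merchant is labeled incorrectly. Thus $P_e\ge e^{-\eta Cv}$ eventually along the subsequence.

No sequence of counterexamples can therefore lie in the events of Step 1. Since $\delta$ was arbitrary, the theorem follows. ∎

### D.2 Proof of Theorem 6

**Step 1. Distances that record only the mean.** Put $z=\sqrt{r/2}+t$, so that $2z^2>r$. By Hoeffding's inequality and a union bound, with high probability every landmark has mass at least $p-z$ at 0. Its distribution function is then at least $p-z$ on $[0,1)$.

Suppose that an ECDF $x$ has mass at least $1-p+z$ at 1. Its distribution function lies below that of every landmark $X_j$. Hence
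$$W(x,X_j)=\operatorname{mean}(x)-\operatorname{mean}(X_j).\tag{D.5}$$

**Step 2. Two groups with the same distances.** Put $j_0=\lfloor tv/3\rfloor$ and $j_1=\lceil(1-p+z)v\rceil$. Consider two groups of non-landmark merchants:

- those of cluster 1 with $3j_0$ transactions at $1/3$ and $j_0+j_1$ at 1;
- those of cluster 2 with $3j_0$ transactions at $2/3$ and $j_1$ at 1.

Their remaining transactions are at 0. These counts are feasible for small $t$ and large $v$. Both groups have mean $(2j_0+j_1)/v$, so by (D.5) they have identical distances to all landmarks. Under either permutation of the labels, a landmark-based labeling gets one entire group wrong.

**Step 3. The groups are large.** Their limiting frequencies are $(p-y,t,p+y)$, with $y=z+4t/3$ and $y=z+t$, respectively. By (D.1), uniformly for $r\in[0,C]$,
$$\psi(z+4t/3)=r+O(t^{3/2})<r+\eta C$$
once $t$ is small enough.

There are $n-n_s\sim n$ non-landmark merchants. Each group size is therefore binomial, with a mean that exceeds $ne^{-(r+\eta C)v}$ by an exponential factor. This last quantity tends to infinity, so both groups exceed it with high probability. ∎

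## References

[1] Y. Zhu, D. Huang, B. Zhang. A Wasserstein distance-based spectral clustering method for transaction data analysis. arXiv:2203.02709, 2022.

[2] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23, 1952.

[3] M. Dreveton, A. Gözeten, M. Grossglauser, P. Thiran. Universal lower bounds and optimal rates: achieving minimax clustering error in sub-exponential mixture models. *COLT*, 2024.

[4] T. Wang, Q. Li, D. J. Bucci, Y. Liang, B. Chen, P. K. Varshney. K-medoids clustering of data sequences with composite distributions. *IEEE Trans. Signal Process.* 67, 2019.

[5] Y. Zhuang, X. Chen, Y. Yang. Wasserstein K-means for clustering probability distributions. *NeurIPS*, 2022.

[6] Z. Wang, D. Qiao, J. Fan. Spectral clustering for discrete distributions. arXiv:2401.13913, 2024.

[7] M. Löffler, A. Y. Zhang, H. H. Zhou. Optimality of spectral clustering in the Gaussian mixture model. *Ann. Statist.* 49, 2021.

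[8] E. Abbe, J. Fan, K. Wang. An $\ell_p$ theory of PCA and spectral clustering. *Ann. Statist.* 50, 2022.

[9] Z. Lin, G. Pan, Z. Zhang, Y. Zhou. Multi-kernel spectral clustering: entrywise eigenvector perturbation bounds and exact recovery. arXiv:2608.08704, 2026.

[10] G. Schiebinger, M. J. Wainwright, B. Yu. The geometry of kernelized spectral clustering. *Ann. Statist.* 43, 2015.

[11] N. García Trillos, F. Hoffmann, B. Hosseini. Geometric structure of graph Laplacian embeddings. *J. Mach. Learn. Res.* 22, 2021.

[12] A. Y. Ng, M. I. Jordan, Y. Weiss. On spectral clustering: analysis and an algorithm. *NIPS*, 2001.

[13] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.

[14] D. Yan, L. Huang, M. I. Jordan. Fast approximate spectral clustering. *KDD*, 2009.

[15] K. Zhang, J. T. Kwok. Density-weighted Nyström method for computing large kernel eigensystems. *Neural Comput.* 21, 2009.

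[16] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[17] M. Gromov, V. D. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.* 105, 1983.

[18] P. Diaconis, D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1, 1991.

[19] R. Peng, H. Sun, L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! *SIAM J. Comput.* 46, 2017.

[20] J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43, 2015.
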